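# Slope Estimation by Functional Quantile Model Averaging: Exact Rates, Inconsistency and an Arcsine Law

Claude

*Autonomous unpublished manuscript*

*Abstract:* In functional linear quantile regression, model averaging weights are chosen for prediction, but they also define an estimator of the slope function. This paper determines the accuracy of that estimator when $K$-fold cross-validation combines the models with $0,1,\ldots,p$ estimated principal components of a Gaussian covariate. The weights of the redundant models converge, after scaling, to a functional of the concave majorant of Brownian motion, and the largest model with positive weight obeys the arcsine law. These weights do not affect the prediction rate. They do add to the squared slope error a term of exact order $1/(n\kappa_p)$, where $\kappa_p$ is the $p$th eigenvalue, and we find its limit distribution. For polynomially decaying eigenvalues, this gives necessary and sufficient conditions on $p$ for consistency and for attaining the minimax rate. For geometrically decaying eigenvalues, the exponent of the rate is itself random. Averaging can be inconsistent while selection by the same criterion attains the minimax rate. Moving a vanishing amount of weight restores that rate.

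*Keywords:* Model averaging, Functional data, Quantile regression, Concave majorant, Ill-posed problem.

## 1. Introduction

Quantile regression on a curve, such as one day of hourly returns, is a convenient way to forecast Value-at-Risk. The user of such a forecast usually also wants to know which parts of the curve drive it. In the functional linear quantile regression (FLQR) model, that information is carried by the slope function.

Xu, Zhang, Chiou and Sun (2023), henceforth XZCS, forecast conditional quantiles by averaging FLQR fits with different numbers of principal components. Their weights minimize a $K$-fold cross-validation criterion. They apply the same weights to the slope estimators and bound the resulting error when a true model is among the candidates. They leave open the sharpness of this bound and the limiting behavior of the weights.

We ask what redundant candidates cost when weights tuned for prediction are used to estimate the slope. One might expect the cost to be negligible, because cross-validation gives such candidates little weight. However, an error in the $j$th component is magnified by $1/\kappa_j$ in passing from squared prediction error to squared slope error. The answer therefore depends on exactly how small the weights are.

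The mechanism is as follows. Adding a redundant component with full weight increases the criterion on average, which is why selection stops early. Adding it with weight $\gamma$ has a mean cost of order $\gamma^2/n$ and a random effect of order $\gamma/n$. Small weights are thus governed by a random walk without drift, and such a walk reaches its maximum at a positive fraction of its length. The largest candidates keep a total weight of order $p^{-1/2}$, however far they lie beyond the signal.

Our contributions, relative to the closest work, are the following.

1. We obtain the limit of the weights as the number of candidates diverges. It depends on $K$, but not on the quantile level, the eigenvalues or the error distribution, which may be heteroscedastic. The limit distributions that we know of, such as those of Zhang and Liu (2019), concern a fixed list of mean regression models.

2. We find the exact order and the limit distribution of the slope error caused by redundant candidates, and hence sharp thresholds for consistency and rate optimality. All candidates may be misspecified. Theorem 2 of XZCS is an upper bound. It assumes that every candidate slope converges (their Condition 1) and that prediction error controls slope error up to a fixed constant (their Condition 7). These assumptions exclude the phenomenon studied here.

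3. We show that selection by the same criterion, and a trimmed version of the average, attain the slope rate of Kato (2012) without knowledge of the smoothness parameters. The effect of trimming on prediction is of smaller order than the minimax prediction rate.

Section 2 reviews related work. Sections 3 and 4 define the model and the estimators. Section 5 states the results, and Section 6 concludes. The conditions and all proofs are in the Supplementary Material.

## 2. Literature Review

### 2.1. Slope estimation with functional data

The FLQR model is due to Cardot, Crambes and Sarda (2005). Kato (2012) derived its minimax rates and attained them with a truncation level that depends on unknown smoothness parameters, as Hall and Horowitz (2007) had done for mean regression. For the mean model, Comte and Johannes (2012) gave adaptive estimators, and Yan and Yao (2026) obtained minimax rates under discrete observation.

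In linear inverse problems, a single regularization parameter tuned in the prediction norm often performs well in the stronger estimation norm (Blanchard, Hoffmann and Reiß 2018, Li and Werner 2020). We show that this transfer fails for a whole simplex of weights.

### 2.2. Model averaging

Weights that minimize an estimate of prediction risk were studied by Hansen (2007) and Hansen and Racine (2012), by Lu and Su (2015) for quantiles, and by Zhang, Chiou and Ma (2018) for functional data. Peng, Li and Yang (2023) showed that Mallows averaging can remain optimal for prediction when all nested models are included. Zhang and Liu (2019) and Xu and Zhang (2024) studied the random weights of overfitted models and their effect on prediction.

Several ideas below are borrowed. Nested least squares averaging is an isotonic regression problem in the cumulative weights (Beran and Dümbgen 1998, Chen, Klusowski and Tan 2023). Concave majorants of Brownian paths (Groeneboom 1983) are known to describe monotone estimators on flat stretches (Carolan and Dykstra 1999). Our trimming is related to the penalized blockwise Stein rule of Cavalier and Tsybakov (2002) and to the parsimonious averaging of Zhang et al. (2020). The main technical task here is to show that the isotonic structure survives at the scale $p^{-1/2}$, although the loss is not smooth and the basis is estimated from all folds.

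## 3. Model and Estimation

### 3.1. Model Set-up

Let $(Y_i,X_i)$, $i=1,\ldots,n$, be i.i.d., with $X_i\in L_2(\mathcal T)$, and let $(Y_0,X_0)$ be an independent copy. For a fixed $\tau\in(0,1)$, assume
$$Y_i=Q(X_i)+\varepsilon_i,\qquad Q(x)=a+\int_{\mathcal T}b\,(x-\mu),\qquad P(\varepsilon_i\le0\mid X_i)=\tau,$$
where $\mu=EX_i$. The covariance operator $G$ has eigenvalues $\kappa_1\ge\kappa_2\ge\cdots>0$ and an orthonormal eigenbasis $\{\phi_j\}$. Put $b_j=\int b\phi_j$, and write $\|\cdot\|_2$ for the norm of $L_2(\mathcal T)$. Let $f(\cdot\mid X_i)$ be the conditional density of $\varepsilon_i$, and put $\bar f=Ef(0\mid X_i)$.

### 3.2. FPCA-based Estimation

The curves are observed completely. Let $\hat\mu$ and $\hat G$ be the sample mean and covariance operator, the latter with divisor $n$ and eigenpairs $(\hat\kappa_j,\hat\phi_j)$. Let $V_j$ be the space of affine functionals whose slope lies in the span of $\hat\phi_1,\ldots,\hat\phi_j$. With $\rho_\tau(u)=u(\tau-\mathbf 1\{u\le0\})$, the fit of model $j$ on an index set $I$ is
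$$\hat Q_j^I\in\arg\min_{g\in V_j}\sum_{i\in I}\rho_\tau\{Y_i-g(X_i)\}.$$
Ties are broken by a fixed rule that uses only the responses and estimated scores in $I$. The fit on the full sample is $\hat Q_j$, and its slope is $\hat b_j(\cdot)$.

## 4. Model Averaging for the Slope Function

### 4.1. Weight Choice Criterion

The candidates are $j=0,\ldots,p$, where $p=p_n$, and $\mathcal W$ is the simplex of weights on them. Split the sample into fixed folds $I_1,\ldots,I_K$ of equal size, and let $\hat Q_j^{-k}$ be the fit that omits $I_k$. As in XZCS, the principal components are computed once from all curves, and $\hat{\mathbf w}$ is any minimizer over $\mathcal W$ of
$$\mathrm{CV}(\mathbf w)=\frac1n\sum_{k=1}^K\sum_{i\in I_k}\rho_\tau\Big\{Y_i-\sum_jw_j\hat Q_j^{-k}(X_i)\Big\}.$$
Put $\hat Q_{\mathbf w}=\sum_jw_j\hat Q_j$ and $\hat b_{\mathbf w}=\sum_jw_j\hat b_j(\cdot)$. The excess final prediction error is $\mathrm{EFPE}(\mathbf w)=\mathcal R(\hat Q_{\mathbf w})$, where, for fixed $g$,
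$$\mathcal R(g)=E[\rho_\tau\{Y_0-g(X_0)\}-\rho_\tau(\varepsilon_0)].$$
We describe the weights by their tail sums and by the largest model used:
$$\hat\gamma_j=\sum_{l\ge j}\hat w_l,\qquad \hat J=\max\{j:\hat w_j>0\}.$$

### 4.2. Selection and Trimming

Let $\boldsymbol\delta_j$ put all weight on model $j$. Selection uses an index $\hat\jmath$ that minimizes $\mathrm{CV}(\boldsymbol\delta_j)$.

For trimming, put $\tilde J=\max\{j:\hat\gamma_j>1/\log n\}$. The vector $\tilde{\mathbf w}$ is obtained from $\hat{\mathbf w}$ by moving the weight of all larger models to model $\tilde J$. The total weight moved is at most $1/\log n$.

## 5. Asymptotic Results

We consider two scenarios, each with an effective dimension $m=m_n$.

**Scenario A.** For some $\alpha>1$ and $\beta>\alpha/2+1$, $j^\alpha\kappa_j$ has a positive finite limit and $|b_j|\le Cj^{-\beta}$. Here $m$ is an integer of exact order $n^{1/(\alpha+2\beta)}$.

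**Scenario B.** Only finitely many $b_j$ are nonzero. The eigenvalues are as in Scenario A, or of exact order $e^{-\alpha j}$ for some $\alpha>0$. Here $m=\lceil(\log p)^{1/2}\rceil$, a choice that matters only in the proofs.

Scenario A has the parameter range of Kato (2012), whose minimax rates are $m/n$ for prediction and
$$R_n=n^{-(2\beta-1)/(\alpha+2\beta)}$$
for the squared slope error. Conditions 1–3 in Section S1 require Gaussian curves, a regular error density, fixed $K$, and $2m\le p\le n^{1-\delta}/m^2$. Every result is stated for a fixed distribution as $n\to\infty$.

### 5.1. Limit of the Weights

Let $W$ be standard Brownian motion on $[0,1]$, and let $t^*$ be its almost surely unique maximizer. Let $H(t)$ be the positive part of the left derivative of its least concave majorant. Then $H>0$ on $(0,t^*)$ and $H=0$ on $(t^*,1]$. Put $c_K=\{2(K-1)/K\}^{1/2}$.

**Theorem 1.** *Assume Conditions 1–3. In Scenario A, assume also that $p/m^{(2\alpha+2)/(2\alpha+1)}\to\infty$. Then the samples of all sizes and $W$ can be constructed on one probability space so that, almost surely,*
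$$\sqrt p\,\hat\gamma_{\lceil pt\rceil}\to c_KH(t)\quad\text{at every continuity point }t\in(0,1)\text{ of }H,\qquad \hat J/p\to t^*.$$
*In particular, $P(\hat J\le xp)\to(2/\pi)\arcsin\sqrt x$ for $0\le x\le1$.*

The largest model in use is therefore determined by the length of the candidate list, even when the true model has only a few components.

### 5.2. Exact Rate and Estimation Consistency

**Theorem 2.** *Assume Conditions 1–3 and Scenario A. Then*
$$\mathrm{EFPE}(\hat{\mathbf w})=O_p(m/n),\qquad \|\hat b_{\hat{\mathbf w}}-b\|_2^2=O_p\Big(R_n+\frac1{n\kappa_p}\Big).$$
*If $p/m^{1+1/\alpha}\to\infty$, then*
$$n\kappa_p\|\hat b_{\hat{\mathbf w}}-b\|_2^2\ \xrightarrow{d}\ \frac{2(K-1)}K\,\frac{\tau(1-\tau)}{\bar f^{\,2}}\int_0^1t^\alpha H(t)^2\,dt,\tag{5.1}$$
*and the limit is almost surely finite and positive.*

**Corollary 1.** *Under Conditions 1–3 and Scenario A:*

*(i) $\|\hat b_{\hat{\mathbf w}}-b\|_2^2=O_p(R_n)$ if and only if $p=O(m^{1+1/\alpha})$;*

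*(ii) $\hat b_{\hat{\mathbf w}}$ is consistent in $L_2(\mathcal T)$ if and only if $p=o(n^{1/\alpha})$.*

In the regime of (5.1), the largest candidate has squared slope error of exact order $p/(n\kappa_p)$; see Section S3.3. Averaging removes exactly one factor of $p$ from that error. If a finite true model exists, $\beta$ can be taken arbitrarily large, so (5.1) holds whenever $n^\delta\le p\le n^{1-\delta}$.

As an example, let $X$ be Brownian motion on $[0,1]$, let $\beta>2$, and take $p=\lfloor\sqrt n\rfloor$. Then $n\kappa_p\to\pi^{-2}$. The averaged prediction attains the minimax rate, while the squared slope error converges in distribution to a positive random variable.

For smoother curves, logarithmically many candidates are enough to cause failure.

**Theorem 3.** *Assume Conditions 1–3 and Scenario B, with $\kappa_j$ of order $e^{-\alpha j}$. Suppose that $\alpha p/\log n\to\lambda\in(0,\infty)$. Then*
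$$\frac{\log\|\hat b_{\hat{\mathbf w}}-b\|_2^2}{\log n}\ \xrightarrow{d}\ \lambda t^*-1.$$
*If $\lambda>1$, then $P(\|\hat b_{\hat{\mathbf w}}-b\|_2\le x)\to(2/\pi)\arcsin(\lambda^{-1/2})$ for every $x>0$.*

With $\lambda=2$, for instance, the error is polynomially small in about half of all samples and polynomially large in the others.

### 5.3. Selection and Trimming

**Theorem 4.** *Assume Conditions 1–3 and Scenario A. Then*
$$\|\hat b_{\hat\jmath}-b\|_2^2=O_p(R_n),\qquad\|\hat b_{\tilde{\mathbf w}}-b\|_2^2=O_p(R_n),\qquad \mathrm{EFPE}(\tilde{\mathbf w})=\mathrm{EFPE}(\hat{\mathbf w})+o_p(m/n).$$

The choice $p=\lfloor\sqrt n\rfloor$ satisfies Condition 3 throughout Scenario A, because $\alpha+2\beta>4$. With this choice, the trimmed average attains both of Kato's rates without using $\alpha$ or $\beta$. The untrimmed slope is inconsistent whenever $\alpha\ge2$.

## 6. Conclusion

Cross-validated averaging leaves a total weight of order $p^{-1/2}$ on its largest candidates. This preserves the prediction rate, but it can dominate the error of the slope. When the averaged slope is to be interpreted, the upper tail of the weights should be trimmed.

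Our analysis is limited to completely observed Gaussian curves, fixed $\tau$ and $K$, and a deterministic candidate list. Sparse noisy curves, extreme quantile levels and the data-dependent candidate windows of XZCS are not covered.

# Supplementary Material

## S1. Conditions

**Condition 1.** $X_i$ is a Gaussian element of $L_2(\mathcal T)$, and Scenario A or B holds.

**Condition 2.** The density $f(s\mid X_i)$ is bounded and Lipschitz in $s$, with nonrandom constants. For every $R<\infty$, it is bounded below on $|s|\le R$ by a positive nonrandom constant.

**Condition 3.** $K\ge2$ is fixed and divides $n$. Also $p\to\infty$, and for some $\delta\in(0,1)$ and all large $n$, $2m\le p$ and $m^2p\le n^{1-\delta}$.

Condition 2 allows heteroscedasticity and requires no moments of the errors. No eigenvalue spacing is assumed. Condition 3 always admits $p$ beyond the threshold in Corollary 1(i). It admits $p$ beyond the threshold in Corollary 1(ii) when $2/(\alpha+2\beta)<1-1/\alpha$.

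## S2. Technical Lemmas

### S2.1. Notation

The letters $c,C$ denote positive constants, and $L$ denotes a power of $\log n$. All three may change from line to line. We write $A\lesssim B$ if $A\le O_p(1)B$, with a single $O_p(1)$ factor for all values of the free indices, and we use $\gtrsim$ and $\asymp$ accordingly. Probabilities and moments involving the errors are computed given the curves, on the events in Lemmas 1 and 2.

Put
$$\Delta=(m/n)^{1/2},\qquad s_j=\{(j\vee m)/n\}^{1/2},\qquad\eta=n^{-\delta/4}m^{-1/2},\qquad\mathcal D=\{m,2m,4m,\ldots\}\cap[m,p).$$
The conditions imply
$$s_p^{1/2}\le\eta,\quad\eta\Delta=n^{-1/2-\delta/4},\quad m^3\le n^{1-\delta},\quad m\to\infty,\quad\sqrt n\,\kappa_m\to\infty,\quad\sum_l\frac{\kappa_l}{\kappa_l+\kappa_j}\le Cj.$$

Throughout, $I$ is the full sample, a fold, or the complement of a fold. For an affine functional $g$, let $\dot g$ be its slope and let $g_i=g(X_i)$. With $f_i=f(0\mid X_i)$, define
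$$(g,h)_I=|I|^{-1}\sum_{i\in I}g_ih_i,\qquad\langle g,h\rangle_I=|I|^{-1}\sum_{i\in I}f_ig_ih_i.$$
The same notation applies to vectors in $\mathbb R^n$. We omit $I$ for the full sample and put $\|g\|^2=\langle g,g\rangle$. Let $E_0$ denote expectation over $X_0$ alone, and put
$$\|g\|_P^2=E_0g(X_0)^2,\qquad|g|_j^2=\|g\|_P^2+\kappa_j\|\dot g\|_2^2,\qquad\kappa_0=\kappa_1.$$

Let $P_j$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection of $\mathbb R^n$ on $V_j$. Put $P_{l,j}=P_j-P_l$ and $B_j=\|Q-P_jQ\|$. For $v\in L_2(\mathcal T)$, let $v^{>j}$ be its part orthogonal to $\hat\phi_1,\ldots,\hat\phi_j$. Then $Q_j(x)=Q(x)-\int b^{>j}(x-\hat\mu)$ belongs to $V_j$.

Finally, let $\psi_i=\tau-\mathbf 1\{\varepsilon_i\le0\}$ and $e_i^I=(n/|I|)\mathbf 1\{i\in I\}\psi_i/f_i$, so that
$$\langle e^I,g\rangle=|I|^{-1}\sum_{i\in I}\psi_ig_i.$$
We write $e$, $e^k$ and $e^{-k}$ for the full sample, fold $k$ and its complement. Both $e^k$ and $e^{-k}$ average to $e$ over $k$.

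### S2.2. The Estimated Design

We use Theorem 9 of Koltchinskii and Lounici (2017). For $N$ i.i.d. centered sub-Gaussian vectors in a Hilbert space, with covariance $\Sigma$ and $r=\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$, it states that
$$\|\hat\Sigma-\Sigma\|_{\rm op}\le C\|\Sigma\|_{\rm op}\big[\{(r+t)/N\}^{1/2}+(r+t)/N\big]$$
with probability at least $1-e^{-t}$, for every $t\ge1$.

**Lemma 1.** *With probability tending to one, the following hold for all $1\le j\le p$, all $I$ and all affine $g,h$.*

*(a) $|(g,h)_I-E_0gh|+|\langle g,h\rangle_I-E_0f_0gh|\le C\{(j+\log n)/n\}^{1/2}|g|_j|h|_j$.*

*(b) $\sum_{i\in S}g_i^2\le Cj\log n\,|g|_j^2$ for every set $S$ of $j$ observations.*

*Moreover, $\max_{j\le p}|\hat\kappa_j/\kappa_j-1|=o_p(1)$ and $\|b^{>m}\|_2^2\lesssim\Delta^2/\kappa_m$.*

*Proof.* The vector $(1,(G+\kappa_j)^{-1/2}(X_i-\mu))$ has a second moment operator of norm one and trace at most $Cj$. The value $g_i$ is its inner product with a vector of norm $|g|_j$. After multiplication by an independent random sign it is centered and sub-Gaussian, and it remains so after multiplication by $f_i^{1/2}$. The cited theorem with $t=3\log n$ gives (a). With $N=j$, $t=4j\log n$ and a union bound over $S$, it gives (b).

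Take $h=g$ in (a) and minimize over the intercept. This yields
$$(1-\epsilon_n)G-\epsilon_n\kappa_j\le\hat G\le(1+\epsilon_n)G+\epsilon_n\kappa_j$$
with $\epsilon_n\to0$ uniformly in $j$, which proves the eigenvalue claim.

For the last claim, use
$$(\hat\kappa_j-\kappa_l)\int\hat\phi_j\phi_l=\int\hat\phi_j(\hat G-G)\phi_l.$$
If $\kappa_l\ge4\kappa_m$, this gives $\|\phi_l^{>m}\|_2\le2\|(\hat G-G)\phi_l\|_2/\kappa_l$. Since $E\|(\hat G-G)\phi_l\|_2^2\le C\kappa_l/n$ and $\sum_l|b_l|\kappa_l^{-1/2}<\infty$, these indices contribute $O_p(n^{-1/2})$ to $\|b^{>m}\|_2$. The rest of $b$ has squared norm $O(m^{1-2\beta})=O(\Delta^2/\kappa_m)$ in Scenario A, and is eventually zero in Scenario B. ∎

On $V_j$ we have $(g,g)\ge\hat\kappa_j\|\dot g\|_2^2$. The functional $x\mapsto\int v^{>j}(x-\hat\mu)$ has empirical mean square at most $\hat\kappa_{j+1}\|v^{>j}\|_2^2$. Lemma 1 therefore implies
$$|g|_j^2\asymp\|g\|^2+\kappa_j\|\dot g\|_2^2\ \text{ for all }g,\qquad|g|_j\asymp\|g\|\asymp\|g\|_P\ \text{ on }V_j,\tag{S.1}$$
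$$\|g-P_jg\|^2\lesssim\kappa_j\|\dot g\|_2^2\ \text{ for all }g,\qquad|Q-Q_j|_j^2\lesssim\kappa_j\|b^{>j}\|_2^2.\tag{S.2}$$
These hold with nonrandom constants on an event of probability tending to one. Consequently, for $j\ge m$, $g\in V_j$ and $|t|\le1$,
$$B_j^2\lesssim\Delta^2\kappa_j/\kappa_m,\qquad|g-tQ|_j\lesssim\|g-tQ\|+\Delta.\tag{S.3}$$

Let $y_0=1$ and $y_j(x)=\hat\kappa_j^{-1/2}\int\hat\phi_j(x-\hat\mu)$. These functionals are $(\cdot,\cdot)$-orthonormal. Let $z_0,\ldots,z_p$ be their Gram–Schmidt orthonormalization in $\langle\cdot,\cdot\rangle$, and put $\Gamma_I=((z_j,z_l)_I)_{j,l}$.

**Lemma 2.** *With probability tending to one, the eigenvalues of $\Gamma_I$ lie in $[c,C]$. Also*
$$\|\Gamma_I-\bar f^{-1}\mathrm{Id}\|_{\rm HS}^2=o_p(p),\qquad\sum_j\|z_j-\bar f^{-1/2}y_j\|^2=o_p(p).$$

*Proof.* Let $F=(\langle y_j,y_l\rangle)_{j,l}$, whose eigenvalues lie in $[c,C]$. By Lemma 1(a) and (S.1), the matrices $((y_j,y_l)_I)$ and $(E_0y_jy_l)$ equal $\mathrm{Id}+o_p(1)$, and $F=(E_0f_0y_jy_l)+o_p(1)$, all in operator norm.

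Let $\xi_l$ be the standardized scores of $X_0$. The variables $\xi_l$, $\xi_l^2-1$ and $\xi_j\xi_l$ with $j<l$ are orthogonal and have bounded variances. By Bessel's inequality, the form $E_0(f_0-\bar f)gh$ on affine functionals is Hilbert–Schmidt relative to $\|\cdot\|_P$. Hence $\|F-\bar f\,\mathrm{Id}\|_{\rm HS}^2=o_p(p)$.

Write $z=y\Theta$ with $\Theta$ triangular. Then $\|\Theta\|_{\rm HS}^2=\operatorname{tr}F^{-1}=p/\bar f+o_p(p)$. Since $\Theta_{jj}\ge F_{jj}^{-1/2}$, we also have $\operatorname{tr}\Theta\ge p\bar f^{-1/2}-o_p(p)$. Expanding the square gives $\|\Theta-\bar f^{-1/2}\mathrm{Id}\|_{\rm HS}^2=o_p(p)$. The claims follow because $\Gamma_I=\Theta^\top\{\mathrm{Id}+o_p(1)\}\Theta$. ∎

### S2.3. The Random Walk

Define
$$S_j=\frac nK\sum_k\langle P_je^{-k},e^k\rangle,\qquad D_j=\frac nK\sum_k\|P_je^{-k}\|^2,\qquad N_j=n\|P_je\|^2,$$
$$T_j=-nB_j^2-2n\langle Q-P_jQ,e\rangle.$$
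Put $\sigma^2=\tau(1-\tau)/\bar f$ and $\sigma_K^2=\sigma^2K/(K-1)$.

**Lemma 3.**

*(a) $D_v-D_j\gtrsim v$ for $j\in\mathcal D$ and $2j\le v\le p$. Also $\|P_je\|\lesssim s_j$ and $\|P_je^I\|\lesssim Ls_j$ for all $j$.*

*(b) For $j\ge1$, the variable $\zeta_j=1+\sqrt j\max_{v\ge j}\max_{l\le v}|S_l|/v$ has conditional mean at most $C$.*

*(c) $p^{-1/2}S_{\lfloor p\,\cdot\rfloor}$ converges weakly to $\sigma_K^2c_KW$. Uniformly in $t$ and in probability, $D_{\lfloor pt\rfloor}/p\to\sigma_K^2t$ and $N_{\lfloor pt\rfloor}/p\to\sigma^2t$.*

*(d) $T_j\lesssim\log(j+2)$ for all $j$, and $|T_j|\lesssim m\kappa_j/\kappa_m+\log j$ for $j\ge m$.*

*Proof.* Given the curves, the $\psi_i$ are i.i.d., centered and bounded. The increments of $S$, $D$ and $N$ over $(l,j]$ are quadratic forms in $\psi$. Their matrices have operator norm at most $C$ and squared Hilbert–Schmidt norm at most $C(j-l)$. By the Hanson–Wright inequality, their fourth central moments are at most $C(j-l)^2$.

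The increments of $S$ have mean zero. The mean increment of $N$ is $\tau(1-\tau)$ times the corresponding partial trace of the full-sample $\Gamma$. For $D$ it is $\tau(1-\tau)K/(K-1)$ times the average over $k$ of the partial traces of $\Gamma_{I_k^c}$. Lemma 2 and monotonicity give the claims on $D$ and $N$ in (c).

Chebyshev's inequality on the dyadic blocks, with total failure probability $O(1/m)$, gives the first two claims in (a). Here we use that $(j,v]$ contains a complete dyadic block of length at least $v/4$. The third claim follows from Hoeffding's inequality for each $\langle z_l,e^I\rangle$.

By Móricz (1976), the fourth moment bound on all increments implies $E\max_{l\le v}S_l^4\le Cv^2$. Summing over dyadic ranges of $v$ gives (b). The same increment bound gives tightness in (c).

For the finite-dimensional limits, let $a_l$ be the value at $l/p$ of a fixed nonzero step function, and put $A=\operatorname{diag}(a_l)$ and $S_{-1}=0$. Then
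$$\sum_la_l(S_l-S_{l-1})=\frac K{(K-1)n}\sum_{i,i'\text{ in different folds}}\psi_i\psi_{i'}\sum_la_lz_l(X_i)z_l(X_{i'}).$$
By Lemma 2, its variance is
$$\frac{2\tau^2(1-\tau)^2}{(K-1)^2}\sum_{k\ne k'}\operatorname{tr}(A\Gamma_{I_k}A\Gamma_{I_{k'}})=\sigma_K^4c_K^2\sum_la_l^2+o_p(p).$$
A quadratic form in bounded centered i.i.d. variables, with zero diagonal, is asymptotically normal if its squared operator norm is negligible relative to its variance (de Jong 1987, Theorem 5.2). That holds here, which proves (c).

Finally, $T_j=-nB_j^2-2\sqrt nB_jZ_j$, where $Z_j$ is conditionally sub-Gaussian with a bounded parameter. Thus $Z_j^2\lesssim\log(j+2)$, $T_j\le Z_j^2$ and $|T_j|\le2nB_j^2+Z_j^2$. Now apply (S.3). ∎

### S2.4. The Check Loss

Put $\chi_i(s)=\mathbf 1\{\varepsilon_i\le s\}-\mathbf 1\{\varepsilon_i\le0\}-f_is$.

**Lemma 4.** *Let $\mathcal C$ be a class of pairs $(u,v)\in\mathbb R^I\times\mathbb R^I$, determined by the curves and the errors outside $I$. Suppose that $n^{-1}\sum u_i^2\le\varrho^2\le1$ and $\max|v_i|\le1$ on $\mathcal C$. Suppose also that $e^d$ sup-norm balls of radius $\omega\le1$ cover $\mathcal C$, where $d\ge3\log n$. Then, with conditional probability at least $1-3e^{-d}$, every pair in $\mathcal C$ satisfies*
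$$\frac1n\Big|\sum_{i\in I}v_i\chi_i(u_i)\Big|+\frac1n\#\{i\in I:\varepsilon_i=u_i\}\le C\{(d\varrho/n)^{1/2}+d/n+\varrho^2+\omega\}.$$

*Proof.* Choose a $2\omega$-net inside $\mathcal C$ with at most $e^d$ points. At a net point, the sum has mean $O(n\varrho^2)$, variance $O(n\varrho)$ and bounded centered summands. The count $\#\{i:|\varepsilon_i-u_i|\le2\omega\}$ has mean $O(n\omega)$. Apply Bernstein's inequality to both at level $e^{-2d}$, and take a union bound. Passing from a net point to a neighboring pair changes the sum by at most this count plus $Cn\omega$. The same count bounds the number of ties. ∎

Test vectors that are not bounded are handled by the following *deletion step*. Suppose that $|v|_j\lesssim1$, and let $S$ contain the $j$ largest $|v_i|$. Lemma 1(b) gives $|v_i|\lesssim L$ outside $S$. If also $\sum_{S\cap I}u_i^2\lesssim j$, then the Cauchy–Schwarz inequality gives
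$$n^{-1}\sum_{i\in S\cap I}|v_i\chi_i(u_i)|\lesssim Lj/n.$$
Allowing for all choices of $S$ adds at most $j\log n$ to $d$.

Define the remainder $r_j^I\in V_j$ by
$$\hat Q_j^I=P_j(Q+e^I)+r_j^I.$$
Let $J_1$ be the first $j$ with $B_j\le\Delta^{1/2}m^{-1/8}$. By (S.3), $J_1\le m$ with probability tending to one. Part (a) of the next lemma is a Bahadur representation in growing dimension, in the tradition of He and Shao (2000).

**Lemma 5.**

*(a) For $j\ge J_1$, $\|r_j^I\|\lesssim L(s_j\varrho_j^{1/2}+\varrho_j^2)$, where $\varrho_j=B_j+s_j$.*

*(b) For $j\le m$, $\|\hat Q_j-\hat Q_j^{-k}\|\lesssim n^{-1/4}$.*

*(c) For all $j$, $\max_{i\in I_k}|(\hat Q_j^{-k}-Q)(X_i)|\lesssim L\|\hat Q_j^{-k}-Q\|$.*

*Proof.* (a) Let $R$ be $s_j\varrho_j^{1/2}+\varrho_j^2$ times a large power of $\log n$. Since $\varrho_j$ is polynomially small, $R=o(\varrho_j)$. For $v\in V_j$ with $\|v\|=1$, put $u=P_j(Q+e^I)+Rv-Q$. Then $|u|_{j\vee m}\lesssim L\varrho_j$. At the point $Q+u$, a subgradient of the average loss along $v$ is
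$$|I|^{-1}\sum_{i\in I}v_i(\mathbf 1\{\varepsilon_i\le u_i\}-\tau)=R+\{\langle v,u\rangle_I-\langle v,u\rangle\}+|I|^{-1}\sum_{i\in I}v_i\chi_i(u_i).$$
The term in braces is $\lesssim Ls_j\varrho_j$ in absolute value, by Lemma 1(a).

For the last term, apply the deletion step at level $j\vee m$. Then apply Lemma 4 with $\omega=1/n$, $d=C(j\vee m)\log n$, and $u$ ranging over the elements of $V_j-Q$ of norm at most $L\varrho_j$. The term is $\lesssim L(s_j\varrho_j^{1/2}+\varrho_j^2)$ in absolute value. Hence the subgradient is positive for every $v$, and convexity gives $\|r_j^I\|\le R$.

(b) For a fixed $C_0$, let $\mathcal B=\{g:\|g\|_P+\|\dot g\|_2\le C_0\}$. By symmetrization and contraction, the empirical version of $\mathcal R$ on $I$ is within $O_p(n^{-1/2})$ of $\mathcal R$, uniformly on $\mathcal B$.

The second derivative of $\mathcal R$ at $g$ along $h$ is $E_0[f\{(g-Q)(X_0)\mid X_0\}h(X_0)^2]$. It is at most $C\|h\|_P^2$. When $\|g-Q\|_P$ is bounded it is at least $c\|h\|_P^2$, by Condition 2 and the Gaussian bound
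$$E_0h^2\mathbf 1\{|g-Q|>R\}\le\sqrt3\,\|h\|_P^2\|g-Q\|_P/R.$$
By convexity, $\mathcal R(g)\ge c\min(\|g-Q\|_P,\|g-Q\|_P^2)$ for all $g$.

Let $g_j^*$ minimize $\mathcal R$ on $V_j$. By (S.2), $\mathcal R(Q_j)\le C\kappa_j$, so $\|g_j^*-Q_j\|_P\le C\kappa_j^{1/2}$. By (S.1), both $\|g_j^*\|_P$ and $\|\dot g_j^*\|_2$ are bounded by a constant.

Now take $g\in V_j$ with $\|g-g_j^*\|_P=An^{-1/4}$. Since $\sqrt n\kappa_m\to\infty$, such $g$ eventually lies in $\mathcal B$, for a $C_0$ that does not depend on $A$. Also $\mathcal R(g)-\mathcal R(g_j^*)\ge cA^2n^{-1/2}$. Taking $A$ large and using convexity gives $\|\hat Q_j^I-g_j^*\|_P\lesssim n^{-1/4}$. Part (b) follows from (S.1).

(c) Replace the curves in fold $k$ by $\sum_{i'\in I_k}O_{ii'}X_{i'}$, where $O$ is orthogonal and $O\mathbf 1=\mathbf 1$. Because the curves are Gaussian, this preserves the joint law of all curves and the responses outside $I_k$. It leaves $\hat\mu$, $\hat G$ and the functional $\hat Q_j^{-k}$ unchanged.

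The centered vector of values of $\hat Q_j^{-k}-Q$ on $I_k$ is therefore rotationally invariant in $\mathbf 1^\perp$. With probability at least $1-n^{-3}$, its largest coordinate is at most $C(\log n)^{1/2}$ times its root mean square. This root mean square and the subtracted mean are both at most $C\|\hat Q_j^{-k}-Q\|$ in absolute value. Take a union bound over $j$ and $k$. ∎

Fix any positive power $L_1$ of $\log n$, and call $j$ *regular* if $B_j\le L_1\Delta$. With probability tending to one, every $j\ge m$ is regular and every regular $j$ is at least $J_1$. Lemma 5(a) gives
$$\|r_j^I\|\lesssim L\eta s_j\ \text{ for regular }j,\qquad\|r_j^I\|\lesssim L\Delta m^{-1/4}\ \text{ for }J_1\le j\le m.\tag{S.4}$$
For regular $j$, put $A_{jk}=(\hat Q_j^{-k}-Q)/s_j$. Then $\|A_{jk}\|\lesssim L$, and $\max_{i\in I_k}|A_{jk}(X_i)|\lesssim L$ by Lemma 5(c). Define
$$\mathcal U_k=\big\{u'+u'':\ u'\in V_m+\mathbb RQ,\ |u'|_m\le L_1\Delta,\ u''\in L_1\Delta\operatorname{conv}(0,A_{jk}:j>m)\big\}.$$
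This set does not depend on the errors in fold $k$.

**Lemma 6.** *Uniformly in $u\in\mathcal U_k$, regular $j$ and $t\in[0,1]$,*
$$\frac1n\Big|\sum_{i\in I_k}A_{jk}(X_i)\chi_i(u_i)\Big|+\frac1n\sum_{i\in I_k}|A_{jk}(X_i)|\mathbf 1\{\varepsilon_i=u_i\}\lesssim Ln^{-1/2-\delta/8},$$
*and $n^{-1}\sum_{i\in I_k}u_i\chi_i(tu_i)=o_p(\Delta^2)$.*

*Proof.* Take $\omega=n^{-1/2-\delta/8}$. We use Maurey's sampling argument. Sample vertices according to the convex combination that represents $u''$. By Hoeffding's inequality in each coordinate, some average of $L(\Delta/\omega)^2$ vertices is within $\omega/2$ of $u''$ in sup-norm on $I_k$. The part $u'$ ranges over a ball of dimension at most $m+2$. Hence Lemma 4 applies with $d=Lmn^{\delta/4}$ and $\varrho=L\Delta$. Its bound is
$$Ln^{-1/2}\{n^{\delta/8}(m^3/n)^{1/4}+n^{\delta/4}mn^{-1/2}+n^{-\delta/8}\}\le Ln^{-1/2-\delta/8}.$$
This proves the first claim.

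For the second claim, note that $tu\in\mathcal U_k$, and split the test vector as $u'+u''$. The first claim handles $u''$. For $u'$, apply the deletion step at level $m$, followed by Lemma 4 with the same order of $d$. The total is $\lesssim L\Delta(n^{-1/2-\delta/8}+\Delta^2)=o(\Delta^2)$. ∎

## S3. Proofs of Theorems 1–4

### S3.1. Localization and First-Order Conditions

For $\mathbf w\in\mathcal W$ with tail sums $\gamma_j$, put
$$u_k(\mathbf w)=\sum_jw_j\hat Q_j^{-k}-Q,\qquad\nu(\mathbf w)=\max_k\|u_k(\mathbf w)\|,\qquad\Lambda(\mathbf w)=\sum_{j>m}w_js_j.$$
Since the models are nested, for every $l$,
$$(1-P_l)u_k(\mathbf w)=\sum_{q>l}\gamma_q\langle z_q,Q+e^{-k}\rangle z_q-(1-P_l)Q+(1-P_l)\sum_{q>l}w_qr_q^{-k}.\tag{S.5}$$
The same identity holds for the fits on the full sample.

**Lemma 7.** *Uniformly on $\mathcal W$, $\Lambda\lesssim(\nu+\Delta)\log n$. Uniformly over $\mathbf w$ with $\mathrm{CV}(\mathbf w)\le\mathrm{CV}(\boldsymbol\delta_m)$, $\nu(\mathbf w)\lesssim\Delta+Ln^{-1/2}$.*

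*Proof.* For $j\in\mathcal D$ with $2j\le p$, apply $P_{j,2j}$ to (S.5) with $l=j$. Lemma 3(a), (S.3) and (S.4) give $\gamma_{2j}s_j\lesssim\nu+\Delta+L\eta\Lambda$. Also $\Lambda\le C(\Delta+\sum_j\gamma_{2j}s_j)$, where the sum runs over these $O(\log n)$ indices. Since $L\eta\to0$, the first claim follows.

Let $\Pi$ be the orthogonal projection on $V_m+\mathbb RQ$. By Markov's inequality, $\|\Pi e^k\|\lesssim\Delta$. Given the curves, $(1-\Pi)A_{jk}$ is independent of $e^k$, so Hoeffding's inequality gives $|\langle(1-\Pi)A_{jk},e^k\rangle|\lesssim Ln^{-1/2}$ for $j>m$. Therefore, uniformly on $\mathcal W$,
$$|\langle u_k,e^k\rangle|\lesssim\nu\Delta+Ln^{-1/2}\Lambda\lesssim(\nu+\Delta)\bar\Delta,\qquad\bar\Delta=\Delta+Ln^{-1/2}.$$
Fix the power of $\log n$ in $\bar\Delta$. By the first claim and (S.3), we can choose $L_1$ so that, with probability tending to one, $\nu(\mathbf w)\le\bar\Delta\log n$ implies $u_k(\mathbf w)\in\mathcal U_k$ for all $k$.

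Knight's identity reads
$$\rho_\tau(\varepsilon_i-u)-\rho_\tau(\varepsilon_i)=-u\psi_i+f_iu^2/2+\int_0^1u\chi_i(tu)\,dt.$$
Combine it with Lemmas 1(a) and 6 and with $\nu(\boldsymbol\delta_m)\lesssim\Delta$. For $\nu(\mathbf w)\le\bar\Delta\log n$, we obtain
$$\mathrm{CV}(\mathbf w)-\mathrm{CV}(\boldsymbol\delta_m)\ge\nu^2/(2K)-O_p(1)(\nu+\bar\Delta)\bar\Delta.$$
Within this region, the points of the sublevel set $\{\mathrm{CV}\le\mathrm{CV}(\boldsymbol\delta_m)\}$ thus satisfy $\nu\lesssim\bar\Delta$. With probability tending to one, none has $\nu=\bar\Delta\log n$. The sublevel set is convex and contains $\boldsymbol\delta_m$, so it lies inside the region. ∎

In particular, $\nu(\hat{\mathbf w})+\Lambda(\hat{\mathbf w})\lesssim L\Delta$.

Take $l=j-1$ in (S.5), with $J_1\vee1\le j\le m$. The terms involving $Q$ together have norm at least $(1-\hat\gamma_j)B_{j-1}$. The noise term equals $\sum_{q\ge j}\hat w_qP_{j-1,q}e^{-k}$. Both it and the remainder have norm $\lesssim L\Delta$. Hence
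$$(1-\hat\gamma_j)B_{j-1}\lesssim L\Delta.\tag{S.6}$$
Now enlarge $L_1$ so that its exponent exceeds the one in (S.6), and let $J_0$ be the first regular index. Then $J_0\le m$ with probability tending to one, and
$$\hat\gamma_{J_0}=1-o_p(1),\qquad\sum_{j\ge J_0}\hat w_j\|r_j^I\|\lesssim L\eta\Delta=Ln^{-1/2-\delta/4}.\tag{S.7}$$

We next transfer the localization to the full sample. By (S.6), $1-\hat\gamma_{J_1}\lesssim L\Delta^{1/2}m^{1/8}$. By Lemma 5(b), the models $j<J_1$ contribute $\lesssim L\Delta m^{-1/8}$ to the norm of $\sum_j\hat w_j(\hat Q_j-\hat Q_j^{-1})$. For the other models, use (S.4) and $\|P_m(e-e^{-1})\|\lesssim\Delta$. With Lemma 7, this gives
$$\|P_m(\hat Q_{\hat{\mathbf w}}-Q)\|\lesssim\Delta+L\Delta m^{-1/8}.\tag{S.8}$$
In Scenario A, the right side is $O(\Delta)$.

For an index $j$, let $j^+$ be the first support point of $\hat{\mathbf w}$ at or above $j$, and let $j^-$ be the last one below $j$, when they exist.

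**Lemma 8.** *There is $\epsilon_n=o_p(1)$ for which the following hold with probability tending to one. If $\hat\gamma_j>0$ and $m\le l<j$, then*
$$\hat\gamma_j(D_{j^+}-D_l)\le S_{j^+}-S_l+(1-\hat\gamma_j)(T_{j^+}-T_l)+\epsilon_n\sqrt{j^+}.\tag{S.9}$$
*If $j^-\ge J_0$ and $m\le j\le v\le p$, then*
$$\hat\gamma_j(D_v-D_{j^-})\ge S_v-S_{j^-}+(1-\hat\gamma_j)(T_v-T_{j^-})-\epsilon_n\sqrt v.\tag{S.10}$$

*Proof.* Let $j,j'\ge J_0$, with $\hat w_j>0$. Put $s=s_{j\vee j'}$, $u_k=u_k(\hat{\mathbf w})$ and $h_k=\hat Q_{j'}^{-k}-\hat Q_j^{-k}$. The one-sided derivative of $\mathrm{CV}$ at $\hat{\mathbf w}$ along $\boldsymbol\delta_{j'}-\boldsymbol\delta_j$ is nonnegative. Lemma 6, which also accounts for zero residuals, gives
$$0\le K^{-1}\sum_k\{\langle h_k,u_k\rangle_{I_k}-\langle h_k,e^k\rangle\}+O_p(Lsn^{-1/2-\delta/8}).$$
We make three replacements.

- Replace $\langle\cdot,\cdot\rangle_{I_k}$ by $\langle\cdot,\cdot\rangle$. By Lemma 1(a) and (S.3), the error is $\lesssim Ls_ps\Delta$.
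- Replace $h_k$ by $(P_{j'}-P_j)(Q+e^{-k})$. The difference has norm $\lesssim L\eta s$ and is conditionally independent of $e^k$. By the Cauchy–Schwarz and Hoeffding inequalities, the error is $\lesssim L\eta s\Delta$.
- Insert (S.5) with $l=j\wedge j'$, and drop its remainder. By (S.7), the error is again $\lesssim L\eta s\Delta$.

All errors are $o_p(sn^{-1/2})$, uniformly in $j$ and $j'$. Next observe that
$$\frac nK\sum_k\langle z_q,Q+e^{-k}\rangle^2=(D_q-D_{q-1})+(T_q-T_{q-1})=:a_q\ge0,$$
$$\frac nK\sum_k\langle z_q,Q+e^{-k}\rangle\langle z_q,Q+e^k\rangle=(S_q-S_{q-1})+(T_q-T_{q-1})=:a_q'.$$
Thus $\Phi_j=\sum_{1\le q\le j}(\hat\gamma_qa_q-a_q')$ satisfies
$$\Phi_j\le\Phi_{j'}+\epsilon_n(j\vee j'\vee m)^{1/2}$$
whenever $j,j'\ge J_0$ and $\hat w_j>0$.

For (S.9), apply this to the pair $(j^+,l)$ and use $\hat\gamma_q\ge\hat\gamma_j$ for $q\le j^+$. For (S.10), apply it to $(j^-,v)$ and use $\hat\gamma_q\le\hat\gamma_j$ for $q>j^-$. ∎

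In Scenario A, taking $l=j/2$ in (S.9) and using Lemma 3 gives the envelope
$$\hat\gamma_j\lesssim(m/j)^{\alpha+1}+\zeta_jj^{-1/2},\qquad j\in\mathcal D.\tag{S.11}$$
For $j=m$ this bound is trivial.

### S3.2. Proof of Theorem 1

By Lemma 3(d) and the assumption on $p$, we have $\max_j(T_j\vee0)=o_p(\sqrt p)$. We also have $\max_{j\ge\epsilon p}|T_j|=o_p(\sqrt p)$ for each rational $\epsilon>0$. By the almost sure representation theorem, we may suppose that these convergences, those of Lemma 3(c), $\epsilon_n\to0$ and $\hat\gamma_{J_0}\to1$ hold almost surely. We may also suppose that the event of Lemma 8 holds eventually.

Fix a continuity point $t$ of $H$, and put $j=\lceil pt\rceil$. Let $x\in[0,\infty]$ be a subsequential limit of $\sqrt p\,\hat\gamma_j/c_K$.

If $x>0$, pass to a further subsequence on which $j^+/p\to t^+\ge t$. Then (S.9) gives $x(t^+-s)\le W(t^+)-W(s)$ for all $0<s<t$. Therefore
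$$x\le\inf_{s<t}\sup_{v\ge t}\frac{W(v)-W(s)}{v-s}.$$
The right side is the left derivative of the concave majorant at $t$. Hence $x\le H(t)$, which also holds when $x=0$.

It follows that $\hat\gamma_j\to0$. Since $\hat\gamma_{J_0}\to1$, the index $j^-$ eventually exists and is at least $J_0$. Pass to a subsequence on which $j^-/p\to t^-\le t$. In (S.10) we have $T_v-T_{j^-}\ge-o(\sqrt p)$, so $x(v-t^-)\ge W(v)-W(t^-)$ for all $v\in(t,1]$. Therefore
$$x\ge\inf_{s\le t}\sup_{v>t}\frac{W(v)-W(s)}{v-s},$$
which is the right derivative of the majorant at $t$. Since $x\ge0$ and $H$ is continuous at $t$, we conclude that $x=H(t)$.

Because $H>0$ on $(0,t^*)$, we have $\liminf\hat J/p\ge t^*$. Suppose that $\hat J/p\to s>t^*$ along a subsequence. Then (S.9) with $j=\hat J$ and $l=\lfloor pt^*\rfloor$ gives $W(s)\ge W(t^*)$, which contradicts the uniqueness of the maximizer. Thus $\hat J/p\to t^*$. The last assertion is Lévy's arcsine law. ∎

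### S3.3. Proofs of Theorem 2 and Corollary 1

For any $\mathbf w$, write
$$\hat Q_{\mathbf w}=P_m\hat Q_{\mathbf w}+\sum_{j\in\mathcal D}g^{(j)},\qquad g^{(j)}=\sum_{j<q\le2j\wedge p}\big\{\gamma_q\langle z_q,Q+e\rangle z_q+w_q(1-P_m)r_q\big\}.\tag{S.12}$$
Here $g^{(j)}\in V_{2j\wedge p}$. By (S.3), (S.4) and Lemma 3(a), $\|g^{(j)}\|\lesssim\gamma_js_j$. Compare $P_m\hat Q_{\mathbf w}$ with $Q_m$, and apply (S.1) to each term. In Scenario A this gives
$$\|\hat b_{\mathbf w}-b\|_2\lesssim\kappa_m^{-1/2}\{\|P_m(\hat Q_{\mathbf w}-Q)\|+\Delta\}+\sum_{j\in\mathcal D}\gamma_js_j\kappa_j^{-1/2}.\tag{S.13}$$

*Upper bounds.* By (S.11) and Lemma 3(b), $\sum_{j\in\mathcal D}\hat\gamma_js_j\lesssim\Delta+n^{-1/2}\log n\lesssim\Delta$. With (S.8) and (S.3), this shows that
$$\|\hat Q_{\hat{\mathbf w}}-Q\|+\|\hat Q_{\hat{\mathbf w}}-Q\|_P\lesssim\Delta.\tag{S.14}$$
Since $\mathcal R(g)\le C\|g-Q\|_P^2$, the bound on the EFPE follows.

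Similarly, for every $v\le p$,
$$\sum_{j\in\mathcal D,\,j\le v}\hat\gamma_js_j\kappa_j^{-1/2}\lesssim R_n^{1/2}+\sum_{j\in\mathcal D,\,j\le v}\zeta_j(n\kappa_j)^{-1/2}.\tag{S.15}$$
The last sum has conditional mean at most $C(v^\alpha/n)^{1/2}$. Since $\Delta^2/\kappa_m$ is of order $R_n$, the slope bound follows from (S.13) with $v=p$.

*The limit distribution.* Suppose that $p/m^{1+1/\alpha}\to\infty$. Then $R_n=o\{1/(n\kappa_p)\}$, and Theorem 1 applies. We work on its probability space and fix $\epsilon\in(0,1)$.

Multiply the slope error by $(n\kappa_p)^{1/2}$. The contribution of $P_m\hat Q_{\hat{\mathbf w}}-Q$ is $o_p(1)$. By (S.15), the contribution of the indices $q\le\epsilon p$ in (S.12) vanishes in probability when $n\to\infty$ and then $\epsilon\to0$. For $q>\epsilon p$, the terms involving $Q$ and $r_q$ contribute $o_p(1)$. This is because $B_{\lfloor\epsilon p\rfloor}$ and $\|r_q\|$ are $o_p(s_p)$, while $\hat\gamma_{\lceil\epsilon p\rceil}=O_p(p^{-1/2})$.

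What remains is the slope of $\sum_{q>\epsilon p}\hat\gamma_q\langle z_q,e\rangle z_q$. We claim that
$$\max_{v\le p}\Big\|\sum_{\epsilon p<q\le v}\langle z_q,e\rangle(z_q-\bar f^{-1/2}y_q)\Big\|=o_p(s_p).$$
The covariance matrix of $(\langle z_q,e\rangle)_q$ is at most $(C/n)\mathrm{Id}$. Lemma 2 therefore proves the claim for $v/p$ in any fixed finite grid. Between adjacent grid points $l$ and $l'$, the sum changes by at most $C\|P_{l,l'}e\|$ in norm. By Lemma 3(c), this is an arbitrarily small multiple of $s_p$ when the grid is fine. The claim follows.

Summation by parts, the monotonicity of $\hat\gamma$ and (S.1) now allow us to replace $z_q$ by $\bar f^{-1/2}y_q$. The slopes of the $y_q$ are orthogonal, with squared norms $1/\hat\kappa_q$. The scaled squared slope norm becomes
$$\frac1{\bar f}\sum_{q>\epsilon p}p\hat\gamma_q^2\,\frac{\kappa_p}{\hat\kappa_q}\,\frac{N_q-N_{q-1}}p\ \xrightarrow{P}\ \frac{c_K^2\sigma^2}{\bar f}\int_\epsilon^1t^\alpha H(t)^2\,dt.$$
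The convergence follows from Theorem 1 and Lemmas 1 and 3(c), on bounding the monotone factor above and below by step functions. Letting $\epsilon\to0$ proves (5.1).

The limit is positive because $t^*>0$. It is finite because $H(t)\le\sup_{v\ge t}|W(v)|/v$, which gives $EH(t)^2\le C/t$. This proves Theorem 2.

*The corollary.* Sufficiency in both parts follows from the upper bound. For necessity in (i), apply (5.1) along a subsequence on which $p/m^{1+1/\alpha}\to\infty$. For (ii), take a subsequence on which $n\kappa_p$ is bounded. Since $m^{\alpha+1}=o(n)$, (5.1) applies along it and rules out consistency. ∎

We also verify the statement in Section 5.2 about the largest candidate. When $p/m\to\infty$, Lemma 3 and (S.4) give $\|\hat Q_p-Q_m\|\lesssim s_p$ and $\|P_{\lfloor p/2\rfloor,p}(\hat Q_p-Q)\|\gtrsim s_p$. By (S.1) and (S.2), $\|\hat b_p-b\|_2^2\asymp p/(n\kappa_p)$.

### S3.4. Proof of Theorem 3

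Work on the probability space of Theorem 1. Since $p=O(\log n)$, (S.8) and (S.12) give $\|\hat Q_{\hat{\mathbf w}}-Q_m\|\lesssim Ln^{-1/2}$. With probability tending to one, this functional belongs to $V_{\hat J}$. By (S.1) and Lemma 1,
$$\|\hat b_{\hat{\mathbf w}}-b\|_2^2\lesssim L/(n\kappa_{\hat J})=n^{\lambda t^*-1+o_p(1)}.$$

For the lower bound, fix $0<t<t'<1$, and put $j=\lfloor pt\rfloor$ and $j'=\lfloor pt'\rfloor$. By (S.3), $B_j=o_p(n^{-1/2})$. The full-sample version of (S.5), together with (S.7), gives
$$\|P_{j,j'}(\hat Q_{\hat{\mathbf w}}-Q)\|\ge\hat\gamma_{j'}\|P_{j,j'}e\|-o_p(n^{-1/2}).$$
On the event $\{t^*>t'\}$, the right side is $\gtrsim n^{-1/2}$, by Theorem 1 and Lemma 3(c). On that event, (S.2) yields
$$\|\hat b_{\hat{\mathbf w}}-b\|_2^2\gtrsim1/(n\kappa_j)=n^{\lambda t-1+o(1)}.$$
Let $t,t'$ run over adjacent points of an arbitrarily fine grid. This proves the first assertion. The second follows by evaluating $P(t^*<1/\lambda)$. ∎

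### S3.5. Proof of Theorem 4

*Selection.* Lemma 7 gives $\nu(\boldsymbol\delta_{\hat\jmath})\lesssim\Delta$. Hence $B_{\hat\jmath}\lesssim\Delta$, and $\hat\jmath$ is regular with probability tending to one. If $\hat\jmath\ge2m$, then (S.4) and Lemma 3(a) give
$$\nu(\boldsymbol\delta_{\hat\jmath})\ge(D_{\hat\jmath}/n)^{1/2}-o_p(s_{\hat\jmath})\gtrsim s_{\hat\jmath}.$$
Thus $\hat\jmath\lesssim m$. The full-sample expansion then gives $\|\hat Q_{\hat\jmath}-Q_m\|\lesssim\Delta$. By (S.1) and Lemma 1, the squared slope error is $\lesssim\Delta^2/\kappa_m\lesssim R_n$.

*Trimming.* Let $j_1$ be the first of $m,2m,4m,\ldots$ that is at least $m\log n$. If $j_1<p$, then (S.11) gives $\hat\gamma_{j_1}=o_p(1/\log n)$. Together with (S.7), this shows that $J_0\le\tilde J\le j_1$ with probability tending to one. By (S.4),
$$\hat Q_{\hat{\mathbf w}}-\hat Q_{\tilde{\mathbf w}}=\sum_{q>\tilde J}\hat\gamma_q\langle z_q,Q\rangle z_q+\sum_{q>\tilde J}\hat\gamma_q\langle z_q,e\rangle z_q+r,\qquad\|r\|\lesssim L\eta\Delta=o(\Delta).$$
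By (S.11), the second sum has norm
$$\lesssim s_{j_1}/\log n+\sum_{j\in\mathcal D,\,j\ge j_1}\hat\gamma_js_j=o_p(\Delta).$$
The full-sample version of (S.5) with $l=\tilde J$, together with (S.14), then gives $(1-1/\log n)B_{\tilde J}\lesssim\Delta$. The first sum therefore has norm at most $B_{\tilde J}/\log n=o_p(\Delta)$. Hence $\hat Q_{\hat{\mathbf w}}-\hat Q_{\tilde{\mathbf w}}$ is $o_p(\Delta)$ in $\|\cdot\|$ and, by (S.1), in $\|\cdot\|_P$.

The claim on the EFPE follows from (S.14) and
$$|\mathcal R(g)-\mathcal R(h)|\le C\|g-h\|_P(\|g-Q\|_P+\|h-Q\|_P).$$

Finally, the tail sums of $\tilde{\mathbf w}$ are at most those of $\hat{\mathbf w}$ and vanish beyond $j_1$. By (S.13) and (S.15),
$$\|\hat b_{\tilde{\mathbf w}}-b\|_2^2\lesssim R_n+(m\log n)^\alpha/n\lesssim R_n,$$
because $R_n$ is of order $m^{\alpha+1}/n$. ∎
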